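# Exact minimax rates for linear functionals of a locally smooth Lévy measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure jump Lévy process with finite variation and finite second moments is observed at distance $\Delta$ up to time $2T$. Suppose that its characteristic function at time one decays no faster than $|u|^{-\beta}$, and that $\mu(dx)=x\nu(dx)$ has an $a$-Hölder density on an interval away from the origin. No smoothness is assumed elsewhere. For fixed $\Delta$ and $\beta>0$, and for test functions supported in that interval with a singularity of exact order $s>-a$, we show that the minimax squared risk is of order
$$T^{-1}\vee\big(T\sqrt{\log T}\big)^{-\frac{a+s}{a+\Delta\beta+1}}.$$
For $s\le\Delta\beta+1$, an upper bound of Kappus can thus be improved by a power of $\log T$, and no further. For point estimation we determine the minimax risk uniformly in bounded $\Delta$. The continuous time rate is attainable if and only if $\Delta=O(T^{-1/(2a+1)})$.

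## 1 Introduction

How well a probability density can be estimated at a point depends only on its behaviour near that point. For the jump measure $\nu$ of a discretely observed Lévy process this is no longer clear, because each increment mixes jumps of all sizes. This paper determines the cost of knowing smoothness only locally.

Spectral estimators for low frequency observations have been studied, among others, in [4, 11, 12, 13]. Our starting point is the work of Kappus [7, 9] on linear functionals of $\mu(dx)=x\nu(dx)$. She assumes local Hölder regularity $a$, a test function of smoothness $s$, and a lower bound of order $|u|^{-\beta}$ on the characteristic function. Her table of rates ([7, Theorem 2.16], [9, Theorem 3.5]) has two columns, according to whether or not a bound $\bar C_1$ is imposed on certain integrals of the derivatives of the characteristic exponent. The nonparametric entries are
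$$T^{-\frac{2a+2s}{2a+2\Delta\beta+1}}\quad(\bar C_1<\infty),\qquad\qquad T^{-\frac{2a+2s}{2a+2\Delta\beta+2}}\quad(\bar C_1=\infty).\tag{1.1}$$

The condition $\bar C_1<\infty$ is global: it forces $x^2\nu$ to have a bounded density on the whole line. The corresponding rate is the usual deconvolution rate. Trabs [13] also obtains it, assuming among other things that $x\nu$ has a bounded density. For its optimality, [9] and [13] refer to the thesis [8]. We have not consulted the thesis, and claim no novelty for fixed $\Delta$ and fixed finite $\bar C_1$.

The second rate comes from a crude variance bound, and one might suspect it to be an artefact. A sign to the contrary is the example of Nickl and Reiß [12, Section 3.2], in which an atom of $\nu$ makes an asymptotic variance infinite at other points. We prove the following for $\bar C_1=\infty$, fixed $\Delta$ and $\beta>0$, under the assumptions of Section 2.1.

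- The exponent of the second rate in (1.1) is optimal, even among compound Poisson processes with smooth jump densities.
- The rate itself is not optimal. The exact rate is obtained on replacing $T$ by $T\sqrt{\log T}$.
- At the critical index $s=\Delta\beta+1$, where [7, 9] give $(\log T)/T$, the rate is parametric.

The estimator of [7] attains these rates with a different bandwidth. The gain arises because a law whose characteristic function is small somewhere cannot be strongly concentrated. In the critical case we also use the arithmetic structure of concentrated infinitely divisible laws.

Section 2 contains the model, the risk bound and the minimax rates. Section 3 presents the lower bound and, for point estimation, the exact dependence on $\Delta$ and $\bar C_1$. All proofs are in Section 4. We do not treat the adaptive choice of the bandwidth.

## 2 Minimax estimation of linear functionals in the Lévy model

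### 2.1 Statistical model and assumptions

Let $X$ be a Lévy process with characteristic exponent
$$\Psi(u)=\int(e^{iux}-1)\,\nu(dx),\qquad \int(|x|+x^2)\,\nu(dx)<\infty .$$
We observe the increments $Z_j=X_{j\Delta}-X_{(j-1)\Delta}$, $j=1,\dots,2n$, where $0<\Delta\le\Delta_0$, and put $T=n\Delta$. A generic increment $Z$ has law $P$ and characteristic function $\varphi=e^{\Delta\Psi}$. With $\mathcal F\mu(u)=\int e^{iux}\mu(dx)$ and $\mu(dx)=x\nu(dx)$, we have $\Psi'=i\mathcal F\mu$.

Fix $a,L,R,C_\varphi,c_\varphi,\bar C_2>0$, $\beta\ge0$ and a bounded open interval $D$ with $0\notin\overline D$. Let $\langle a\rangle$ be the largest integer strictly smaller than $a$.

**2.1 Definition.** For $\bar C_1\in[1,\infty]$, let $\mathcal M(\bar C_1)$ consist of those $\mu$ for which:

(i) $|e^{\Psi(u)}|\ge e^{-c_\varphi}(1+C_\varphi|u|)^{-\beta}$ for all $u\in\mathbb R$;

(ii) $\|\Psi''\|_1+2\|\Psi'\|_2^2\le\bar C_1$ and $\|\Psi''\|_\infty+2\|\Psi'\|_\infty^2\le\bar C_2$;

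(iii) $\mu|_D$ has a density $g$ with $|g|\le R$, whose derivative of order $\langle a\rangle$ is Hölder continuous on $D$ with exponent $a-\langle a\rangle$ and constant $L$.

Up to the normalization of $\bar C_1$ and $\bar C_2$, this is [7, Definition 2.15] in the case of polynomial decay.

Let $\mathcal W$ be the set of real Schwartz functions whose Fourier transform has compact support in $\mathbb R\setminus\{0\}$. For any function $\omega$, write $\omega_h=h^{-1}\omega(\cdot/h)$. The test function $f$ is a real distribution with compact support in $D$, and $s>-a$ is a real number.

**2.2 Assumptions.**

(F1) For every $\omega\in\mathcal W$, $\ \sup_{0<h\le1}h^{-s}\|f*\omega_h\|_1<\infty$.

(F2) For some $\omega\in\mathcal W$ and $y\in D$, $\ \liminf_{h\to0}h^{-s}\,|\langle f,\omega((\cdot-y)/h)\rangle|>0$.

Condition (F1) is the Besov condition $f\in B^s_{1,\infty}$. It is somewhat stronger than the Fourier decay of order $s$ assumed in [7]. Condition (F2), used only for lower bounds, says that $f$ is no smoother than this at $y$.

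Both conditions hold if $s\in\{0,1,2,\dots\}$ and $f^{(s)}$ is a finite signed measure with an atom at $y$. Indeed, writing $\omega=\Omega^{(s)}$ with $\Omega\in\mathcal W$, we get
$$f*\omega_h=h^sf^{(s)}*\Omega_h,\qquad (-h)^{-s}\langle f,\omega((\cdot-y)/h)\rangle\to\Omega(0)f^{(s)}(\{y\}).$$
They also hold for $f=\delta_y^{(k)}$, with $s=-k$.

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $f$, $s$, the kernel, $\Delta_0$ and the fixed parameters above. They never depend on $\mu$, $n$, $h$ or $\bar C_1$. They depend on $\Delta$ only where $\Delta$ is said to be fixed.

### 2.2 Estimation procedure and risk bounds

Let $K$ be a real even Schwartz function with $\mathcal FK=1$ on $[-\frac12,\frac12]$ and $\mathcal FK=0$ outside $[-1,1]$. For $0<h\le1$ put
$$W(u)=\frac1{2\pi}\mathcal Ff(-u)\,\mathcal FK(hu),\qquad \theta_h=\int f*K_h\,d\mu=\frac1{i\Delta}\int W\frac{\varphi'}{\varphi}\,du .$$

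**2.3 Lemma.** *Under (F1), for $\mu\in\mathcal M(\infty)$ the limit $\theta=\lim_{h\to0}\theta_h$ exists, and $|\theta-\theta_h|\lesssim h^{a+s}$.*

The limit $\theta=\theta(\mu)$ is the quantity to be estimated. It equals $\int f\,d\mu$ for integrable $f$, and $g(y)$ for $f=\delta_y$. The minimax risk is
$$\mathcal R(\bar C_1)=\inf_{\hat\theta}\sup_{\mu\in\mathcal M(\bar C_1)}\mathbb E_\mu|\hat\theta-\theta|^2 .$$

We use the estimator of [7], whose truncation goes back to Neumann [10].

**2.4 Definition.** Let
$$\hat\varphi(u)=\frac1n\sum_{j=1}^n e^{iuZ_j},\qquad \hat\varphi'(u)=\frac1n\sum_{j=n+1}^{2n}iZ_je^{iuZ_j},\qquad \frac1{\tilde\varphi}=\frac{1\{|\hat\varphi|\ge T^{-1/2}\}}{\hat\varphi},$$
and set $\hat\theta_h=(i\Delta)^{-1}\int W\,\hat\varphi'/\tilde\varphi\,du$.

The new ingredient in the risk bound is
$$Q(U)=\frac1{2U}\int_{-U}^U|\varphi(u)|\,du,$$
which controls the concentration of $P$ at scale $1/U$. Let $I_0=[-1,1]$ and $I_j=\{2^{j-1}<|u|\le2^j\}$ for $j\ge1$.

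**2.5 Theorem.** *Assume (F1). For $\mu\in\mathcal M(\infty)$ and $0<h\le1$,*
$$\mathbb E|\hat\theta_h-\theta|^2\lesssim h^{2a+2s}+T^{-1}\sigma_h^2+T^{-2}\rho_h^2,$$
*where*
$$\sigma_h=\sum_{j\ge0}\Big(2^jQ(2^{j+1})\int_{I_j}\Big|\frac W\varphi\Big|^2du\Big)^{1/2},\qquad \rho_h=\int\frac{|W|}{|\varphi|^2}\,du .$$

### 2.3 Rates of convergence

The following is our main result.

**2.6 Theorem.** *Assume (F1) and (F2). Let $\beta>0$ and let $\Delta$ be fixed. Then, as $T\to\infty$,*
$$\mathcal R(\infty)\asymp T^{-1}\vee\big(T\sqrt{\log T}\big)^{-\frac{a+s}{a+\Delta\beta+1}} .$$
*The rate is attained by $\hat\theta_h$ with $h=(T\sqrt{\log T})^{-1/(2a+2\Delta\beta+2)}$.*

The comparison with the earlier bounds is as follows.

| $\bar C_1=\infty$ | upper bound in [7, 9] | minimax rate |
|---|---|---|
| $s>\Delta\beta+1$ | $T^{-1}$ | $T^{-1}$ |
| $s=\Delta\beta+1$ | $(\log T)\,T^{-1}$ | $T^{-1}$ |
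| $s<\Delta\beta+1$ | $T^{-\frac{a+s}{a+\Delta\beta+1}}$ | $(T\sqrt{\log T})^{-\frac{a+s}{a+\Delta\beta+1}}$ |

**Examples**

(i) For the value $g(y)$ we have $s=0$, and the rate is $(T\sqrt{\log T})^{-a/(a+\Delta\beta+1)}$.

(ii) For the mass of a compact interval in $D$ we have $s=1$. If $\bar C_1<\infty$, the rate is parametric for $\Delta\beta<1/2$ by [7]. Over $\mathcal M(\infty)$ it is not parametric for any $\beta>0$.

(iii) For a triangular test function we have $s=2$, and the rate is parametric precisely when $\Delta\beta\le1$.

## 3 Lower bounds

### 3.1 Some heuristics

This subsection only motivates the construction in Section 4.4. We perturb $\nu$ near $y$ by an oscillation of height $h^a$ and width $h$, and hide the perturbation in two ways.

First, we add jumps of size about $h$ with intensity about $\beta\log(1/h)$. They damp the oscillation by the factor $h^{\Delta\beta}$, the most that the class allows. Yet their sum has a spread of only $h\ell(h)$, where
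$$\ell(h)=\sqrt{1+\Delta\beta\log(1/h)} .$$

Second, we give $\nu$ two narrow peaks outside $D$, at points whose sum is $y$. These are invisible to the smoothness condition. With probability of order $\Delta^2$ an increment contains one jump from each peak, so $P$ has a high peak at $y$, which masks the perturbation. Its width is at least $h\ell(h)$ because of the small jumps, and at least of order $1/\bar C_1$ because of Definition 2.1(ii). This suggests the quantities
$$\Gamma(h)=\bar C_1\wedge\frac1{h\ell(h)},\qquad v(h)=h^{-2\Delta\beta-1}\big(1+\Delta\Gamma(h)\big).$$

### 3.2 The lower bound and the continuous limit

**3.1 Theorem.** *Assume (F1) and (F2), and let $\beta\ge0$. There is $h_0>0$ such that for all $h\le h_0$, $n\ge1$, $\Delta\le\Delta_0$ and $\bar C_1\in[1,\infty]$,*
$$\mathcal R(\bar C_1)\gtrsim h^{2s}\Big(h^{2a}\wedge\frac{v(h)}T\Big).$$
*This remains true if the class is restricted to compound Poisson processes with infinitely differentiable jump densities.*

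The processes in the proof have jumps of both signs, so no claim is made about subordinators. For point estimation, the bound is sharp simultaneously in $n$, $\Delta$ and $\bar C_1$.

**3.2 Theorem.** *Let $f=\delta_y$ with $y\in D$, and let $\beta\ge0$. Put $\alpha=2a+2\Delta\beta+1$ and*
$$h_1=T^{-1/\alpha},\qquad h_2=(\bar C_1/n)^{1/\alpha},\qquad h_3=\big(n\sqrt{1+\Delta\beta\log n}\big)^{-1/(\alpha+1)} .$$
*There is $T_0$ such that, uniformly in $T\ge T_0$, $\Delta\le\Delta_0$ and $\bar C_1\in[1,\infty]$,*
$$\mathcal R(\bar C_1)\asymp h_*^{2a},\qquad h_*=h_1\vee(h_2\wedge h_3).$$
*The rate is attained by $\hat\theta_{h_*}$.*

This describes the passage between the two columns of Kappus's table. It also tells us when the continuous time rate $T^{-2a/(2a+1)}$ (see [2]) is recovered.

**3.3 Corollary.** *In the setting of Theorem 3.2, let $T\to\infty$, with $\Delta\le\Delta_0$ allowed to vary.*

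*(i) For fixed $\bar C_1<\infty$, $\mathcal R(\bar C_1)=O(T^{-2a/(2a+1)})$ if and only if $\Delta\beta\log T=O(1)$.*

*(ii) $\mathcal R(\infty)=O(T^{-2a/(2a+1)})$ if and only if $\Delta=O(T^{-1/(2a+1)})$.*

Without global regularity, the sampling frequency must therefore grow polynomially, even when $\beta=0$.

## 4 Proofs

### 4.1 Preliminaries

Put
$$\psi(u)=-\log|\varphi(u)|=\Delta\int(1-\cos ux)\,\nu(dx),\qquad \Lambda(U)=\max_{|u|\le U}\psi(u),$$
and $m(U)=\Delta\int(1\wedge U^2x^2)\,\nu(dx)$. We have $1-\cos t\le2(1\wedge t^2)$ and $1-\frac{\sin t}t\ge\frac17(1\wedge t^2)$. Applying the first inequality to $\psi$ and the second to its average over $[0,U]$ gives
$$\Lambda(U)/2\le m(U)\le7\Lambda(U).\tag{4.1}$$
For $\mu\in\mathcal M(\infty)$ and $C_0=\Delta_0(c_\varphi+\beta\log(1+C_\varphi))$,
$$\Lambda(U)\le\Delta\beta\log U+C_0\qquad(U\ge1).\tag{4.2}$$
By (4.1), $\nu(|x|\ge t)\le7(c_\varphi+\beta\log(1+C_\varphi/t))$. Integrating over $t\in(0,1)$ and using $\int x^2d\nu=|\Psi''(0)|\le\bar C_2$, we obtain
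$$|\mu|(\mathbb R)+\int x^2\,\nu(dx)\lesssim1.\tag{4.3}$$
Finally, $\mathcal Ff$ is continuous, and (F1) with $\mathcal F\omega(\pm1)=1$ and $h=1/|u|$ yields
$$|\mathcal Ff(u)|\lesssim(1+|u|)^{-s}.\tag{4.4}$$

The next lemma is a form of the concentration inequality of Le Cam and Esseen [5]. We include the classical argument. Let $|t|_{2\pi}$ denote the distance from $t$ to $2\pi\mathbb Z$.

**4.1 Lemma.** *For a universal constant $C$, $\ Q(U)\le C(1+\Lambda(U))^{-1/2}$.*

*Proof.* Since $Q\le1$, by (4.1) it suffices to show $Q(U)\le Cm^{-1/2}$ for $m=m(U)>0$. Apply Jensen's inequality to $e^{-\psi(u)}$, with the probability measure $m^{-1}\Delta(1\wedge U^2x^2)\nu(dx)$. Averaging in $u$ and putting $t=U|x|$ gives
$$Q(U)\le\sup_{t>0}\frac1{2t}\int_{-t}^t\exp\Big(-m\,\frac{1-\cos z}{1\wedge t^2}\Big)dz .$$
Now $1-\cos z\ge2|z|_{2\pi}^2/\pi^2$. For $t\le1$ the integral is thus at most $Ctm^{-1/2}$. For $t>1$ the range of integration is covered by at most $3t$ periods, each contributing at most $Cm^{-1/2}$. ∎

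*Proof of Lemma 2.3.* Let $\chi\in C_c^\infty(D)$ equal one near the support of $f$, and choose $\omega\in\mathcal W$ with $\mathcal F\omega=1$ on $\{\frac12\le|u|\le2\}$. For $h/2\le h'\le h$, the even function $\kappa=K_{h'}-K_h$ satisfies $\kappa=\omega_h*\kappa$. Hence
$$\theta_{h'}-\theta_h=\int(f*\omega_h)\,\big(\kappa*(\chi g)\big)\,dx+\int(f*\kappa)(1-\chi)\,d\mu .$$
The $a$-Hölder norm of $\chi g$ on $\mathbb R$ is $\lesssim1$, and all moments of $\kappa$ vanish. Taylor's formula gives $\|\kappa*(\chi g)\|_\infty\lesssim h^a$, so by (F1) the first term is $O(h^{a+s})$.

Since $f$ has finite order and $K$ is a Schwartz function, $f*\kappa=O(h^N)$ for every $N$, uniformly on the support of $1-\chi$. By (4.3), the second term is also $O(h^{a+s})$. As $a+s>0$, summing over dyadic scales finishes the proof. ∎

### 4.2 Proof of Theorem 2.5

*Step 1: Linearization.* Let $\xi=\hat\varphi-\varphi$, $\zeta=\hat\varphi'-\varphi'$, $r_1=1/\tilde\varphi-1/\varphi$ and $r_2=r_1+\xi/\varphi^2$. Then
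$$\frac{\hat\varphi'}{\tilde\varphi}-\frac{\varphi'}\varphi=\Big(\frac\zeta\varphi-\frac{\varphi'\xi}{\varphi^2}\Big)+\big(\zeta r_1+\varphi'r_2\big).\tag{4.5}$$
With $t=T^{-1/2}$ and $Y=1+|\xi|/t$, we claim that
$$|r_1|\le tY^2|\varphi|^{-2},\qquad|r_2|\le2t^2Y^3|\varphi|^{-3}.$$
If $|\hat\varphi|\ge t$, this follows from $|\hat\varphi|^{-1}\le Y/|\varphi|$, $r_1=-\xi/(\varphi\hat\varphi)$ and $r_2=\xi^2/(\varphi^2\hat\varphi)$. Otherwise it follows from $r_1=-1/\varphi$ and $|\varphi|\le tY$.

Hoeffding's inequality gives $\mathbb E|\xi|^6\lesssim n^{-3}\lesssim t^6$, so $\mathbb EY^6\lesssim1$. Moreover, $\zeta$ is independent of $r_1$, $\mathbb E|\zeta|^2\le\mathbb EZ^2/n\lesssim\Delta^2t^2$, and $|\varphi'|\lesssim\Delta|\varphi|$. For each $u$, the second bracket in (4.5) thus has $L^2(\mathbb P)$-norm $\lesssim\Delta T^{-1}|\varphi(u)|^{-2}$. By Minkowski's inequality, its contribution to $\hat\theta_h-\theta_h$ has second moment $\lesssim T^{-2}\rho_h^2$.

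*Step 2: The linear term.* Define
$$k(x)=\int\frac{W(u)}{\varphi(u)}e^{iux}du,\qquad k_\mu(x)=\int k(x+z)\,\mu(dz).$$
The contribution of the first bracket in (4.5) is the centred version of
$$\frac1{n\Delta}\sum_{j>n}Z_jk(Z_j)-\frac1n\sum_{j\le n}k_\mu(Z_j).$$
Its second moment is at most
$$T^{-1}\big(\Delta^{-1}\mathbb E[Z^2|k(Z)|^2]+\Delta\,\mathbb E|k_\mu(Z)|^2\big).$$

For any bounded $k\in L^2$, put
$$\|k\|_*^2=\sup_z\mathbb E|k(Z+z)|^2,\qquad H(k)=\|k\|_*^2\wedge\bar C_1\|k\|_2^2,\qquad A(k)=\int\mathbb E|k(Z+z)|^2z^2\nu(dz).$$
For $\mu\in\mathcal M(\bar C_1)$ we have
$$A(k)+\int\mathbb E|k(Z+z)|^2\,|\mu*\mu|(dz)+\mathbb E|k_\mu(Z)|^2\lesssim H(k).\tag{4.6}$$
The bound by $\|k\|_*^2$ follows from (4.3) and the Cauchy–Schwarz inequality. If $\bar C_1<\infty$, then $x^2\nu$ has a density bounded by $\bar C_1$, and $\mu$ has a density with squared $L^2$-norm at most $\bar C_1$. Consequently $\mu*\mu$ has a density bounded by $\bar C_1$, and the bound by $\bar C_1\|k\|_2^2$ follows.

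The identity $\varphi''=(\Delta\Psi''+\Delta^2\Psi'^2)\varphi$ means that $x^2P=(\Delta x^2\nu+\Delta^2\mu*\mu)*P$. Therefore
$$\Delta^{-1}\mathbb E[Z^2|k(Z)|^2]\lesssim A(k)+\Delta H(k)\lesssim H(k).\tag{4.7}$$
Together with Step 1 and Lemma 2.3, this proves
$$\mathbb E|\hat\theta_h-\theta|^2\lesssim h^{2a+2s}+T^{-1}\big(A(k)+\Delta H(k)\big)+T^{-2}\rho_h^2.\tag{4.8}$$

*Step 3: Concentration.* If $B\in L^2$ is supported in $[-U,U]$, then
$$\Big\|\int B(u)e^{iu\,\cdot}du\Big\|_*^2\le\iint|B(u)||B(u')||\varphi(u-u')|\,du\,du'\le4U\,Q(2U)\,\|B\|_2^2,\tag{4.9}$$
by $2|B(u)B(u')|\le|B(u)|^2+|B(u')|^2$. Apply this to $B=1_{I_j}W/\varphi$. The triangle inequality for $\|\cdot\|_*$ gives $\|k\|_*\le2\sigma_h$, and the theorem follows from (4.6) and (4.8). ∎

### 4.3 Auxiliary results for the critical case

For $s=\Delta\beta+1$, Lemma 4.1 bounds the $j$-th term of $\sigma_h$ only by $j^{-1/4}$. We show that very few terms can be nearly that large.

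The first lemma is a structure theorem of the type due to Arak [1]; see also [6]. Its proof is the Riesz product argument known from Chang's lemma [3].

**4.2 Lemma.** *Let $0<\delta\le1/2$ and $Q(V)\ge\delta$. There are a Borel set $S$ and numbers $x_1,\dots,x_r$, with*
$$\Delta\nu(S^c)\le2\log(1/\delta),\qquad r\le8\log(4/\delta),$$
*such that every $x\in S$ lies within $1/V$ of a sum $\sum_i\epsilon_ix_i$ with $\epsilon_i\in\{-1,0,1\}$.*

*Proof.* Consider the even probability density $\phi=|\varphi|1_{[-V,V]}/(2VQ(V))$. By Jensen's inequality,
$$\Delta\int(1-\mathcal F\phi)\,d\nu=\int\psi\phi\le\log\int e^\psi\phi=\log\frac1{Q(V)} .$$
So $S=\{\mathcal F\phi\ge1/2\}$ satisfies the first bound.

Call a family $x_1,\dots,x_r\in S$ dissociated if $|\sum\epsilon_ix_i|>1/V$ for all nonzero $\epsilon\in\{-1,0,1\}^r$. The Fejér density $\kappa(u)=V(1-\cos(u/V))/(\pi u^2)$ has Fourier transform $(1-V|x|)_+$. It is at least $1/(8V)$ on $[-V,V]$, so $\phi\le4\kappa/\delta$. For a dissociated family,
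$$e^{r/4}\le\int e^{\frac12\sum_i\cos ux_i}\phi(u)\,du\le\frac4\delta\int\prod_i\big(\cosh\tfrac12+\sinh\tfrac12\cos ux_i\big)\kappa(u)\,du=\frac4\delta\big(\cosh\tfrac12\big)^r .$$
Here we used Jensen's inequality, convexity of the exponential, and dissociation, in this order. Since $\cosh\frac12\le e^{1/8}$, we get $r\le8\log(4/\delta)$.

Take a dissociated family of maximal length, possibly empty. Adjoining any $x\in S$ destroys dissociation, which gives the required representation of $x$. ∎

The next lemma says that $\Lambda$ can make only few substantial increases as long as $Q$ remains large.

**4.3 Lemma.** *Let $0<\delta\le1/2$, $Q(V)\ge\delta$ and $\Lambda(V)\le1/\delta$. Suppose that $u_1,\dots,u_N\ge0$ have sum at most $V$ and satisfy*
$$\psi(u_i)>\Lambda(u_1+\dots+u_{i-1})+4\log(1/\delta)+1,\qquad i=1,\dots,N.\tag{4.10}$$
*Then $N\le C\log^2(1/\delta)$ for a universal constant $C$.*

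*Proof.* Take $S$ and $x_1,\dots,x_r$ from Lemma 4.2, and put
$$d(u)=\Big(\Delta\int_S(1-\cos ux)\,\nu(dx)\Big)^{1/2}.$$
This is a multiple of $\|e^{iu\,\cdot}-1\|_{L^2(S,\nu)}$, hence subadditive. Moreover $d^2\le\psi\le d^2+4\log(1/\delta)$.

Let $M=\lceil6(2\pi r+1)/\delta\rceil$. Call $w$ an almost period if $|w|\le V/M$ and $|wx_l|_{2\pi}\le2\pi/M$ for all $l\le r$. For such $w$ and all $x\in S$,
$$|wx|_{2\pi}\le\frac{2\pi r+1}M\,(1\wedge V|x|)\le\frac\delta6\,(1\wedge V|x|).$$
By (4.1), $d(w)^2\le\frac{\delta^2}{72}m(V)\le\delta/9$. For $|u|\le V$ we have $d(u)\le\delta^{-1/2}$, so $d(u+w)^2\le d(u)^2+1$. Thus
$$\psi(u+w)\le\psi(u)+4\log(1/\delta)+1\qquad(|u|\le V).\tag{4.11}$$

Suppose that $2^N>M^{r+1}$. Divide $[0,V]$ and $\mathbb R/2\pi\mathbb Z$ into $M$ equal parts each, and classify each subset sum $z$ of the $u_i$ by the parts containing $z,zx_1,\dots,zx_r$. Two different subsets fall into the same class. Hence some $w=\sum\epsilon_iu_i$, with nonzero $\epsilon\in\{-1,0,1\}^N$, is an almost period.

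Changing the sign if necessary, we may assume that the last nonzero coefficient is $\epsilon_i=1$. Then $u_i=u+w$ with $|u|\le u_1+\dots+u_{i-1}$, and (4.11) contradicts (4.10). Therefore $N\le(r+1)\log_2M$, which is the assertion. ∎

**4.4 Proposition.** *Let $\gamma>0$, $C_0\ge0$, and suppose that $\Lambda(U)\le\gamma\log U+C_0$ for $U\ge1$. Put*
$$t_j=2^{-j\gamma}e^{\Lambda(2^j)}Q(2^{j+1})^{1/2}.$$
*Then $t_j\le C(1+j)^{-1/4}$ and $\sum_{j\ge0}t_j\le C$, where $C$ depends only on $\gamma$ and $C_0$.*

*Proof.* The first bound follows from Lemma 4.1, since $\Lambda$ is nondecreasing and $x\mapsto e^x(1+x)^{-1/4}$ is increasing.

Let $J$ be large in terms of $\gamma$ and $C_0$, and put
$$\delta=J^{-4},\qquad\mathcal J=\{j\in[J,2J):t_j>e^{C_0}J^{-2}\}.$$
Since $2^{-j\gamma}e^{\Lambda(2^j)}\le e^{C_0}$ and $Q\le1$, each $j\in\mathcal J$ satisfies
$$Q(2^{j+1})\ge\delta,\qquad\Lambda(2^j)\ge\gamma j\log2-2\log J .$$
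Let $l$ be the least integer with $\gamma(l-1)\log2>C_0+18\log J+1$. If $\mathcal J$ is nonempty, select $j_1<\dots<j_N$ in $\mathcal J$ with gaps at least $l$ and $N\ge|\mathcal J|/l$. Choose $u_i\in[0,2^{j_i}]$ with $\psi(u_i)=\Lambda(2^{j_i})$, and put $V=2^{j_N+1}$.

We have $u_1+\dots+u_i\le2^{j_i+1}$. Hence, for $i\ge2$,
$$\psi(u_i)-\Lambda(u_1+\dots+u_{i-1})\ge\gamma(l-1)\log2-2\log J-C_0>16\log J+1,$$
which is (4.10). Because $J$ is large, (4.10) also holds for $i=1$, and $\Lambda(V)\le J^4$. Lemma 4.3 gives $|\mathcal J|\le lN\le C\log^3J$. Consequently
$$\sum_{J\le j<2J}t_j\le C\big(J^{-1}+J^{-1/4}\log^3J\big),$$
and this is summable as $J$ runs through the powers of two. ∎

### 4.4 Proof of Theorem 3.1

We compare two hypotheses, perturbing a Lévy density by an oscillating bump as in [2, 11]. The particular feature is the measure that is perturbed.

*Step 1: Construction.* Let $\omega$ and $y$ be as in (F2). Choose an even Schwartz probability density $q$ such that $\mathcal Fq\ge0$, and $\mathcal Fq=0$ on the support of $\mathcal F\omega$. For instance, normalize the square of a function whose Fourier transform is a narrow, smooth, even, nonnegative bump. Put
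$$c_q=\int|x|q(x)\,dx,\qquad\lambda=\beta\log\Big(1+\frac{C_\varphi}{c_qh}\Big)=\beta\log\frac1h+O(1).$$
Let $p(x)=\frac2\pi(1+x^2)^{-2}$ and $w=1/\Gamma(h)$. For small $h_0$ and $h\le h_0$, we have $h\le h\ell(h)\le w\le1$. Fix $z_1,z_2\notin\overline D$ with $z_1+z_2=y$, and define
$$b(x)=\eta\big(p(x)+p_w(x-z_1)+p_w(x-z_2)\big),\qquad\tau(x)=\varepsilon h^a\omega\Big(\frac{x-y}h\Big).$$
The two Lévy densities are
$$\nu_0=\lambda q_h+b,\qquad\nu_1=\nu_0+\tau ,$$
and we write $\mu_i=x\nu_i$. Here $0<\varepsilon\le\varepsilon_0$. We choose $\eta$ small, and then $\varepsilon_0$ and $h_0$ small, independently of $n$, $\Delta$ and $\bar C_1$.

*Step 2: Both hypotheses belong to $\mathcal M(\bar C_1)$.* In this step, implied constants do not depend on $\eta$ or $\varepsilon$. Since $|\omega((x-y)/h)|\lesssim p(x)$, we have $|\tau|\le\eta p$ for small $\varepsilon_0$. As $\int\tau=0$, both $b$ and $b+\tau$ are nonnegative with mass $3\eta$.

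By concavity and monotonicity of the logarithm,
$$\lambda(1-\mathcal Fq(hu))\le\lambda(1\wedge c_qh|u|)\le\beta\log(1+C_\varphi|u|).$$
So Definition 2.1(i) holds if $6\eta\le c_\varphi$.

For (ii), note that under either hypothesis
$$\|\Psi'\|_\infty+\|\Psi''\|_\infty\lesssim\lambda h+\eta,\qquad\|\Psi'\|_2^2\lesssim\lambda^2h+\eta^2/w,\qquad\|\Psi''\|_1\lesssim\lambda h+\eta/w+\varepsilon .$$
The first two bounds follow by computing moments and by Plancherel's formula. For the third, expand $x^2$ around the centre of each summand of $\nu_i$. Then use that the $L^1$-norm of the Fourier transform is invariant under affine changes of the argument of a function. This norm is finite for $x^jp(x)$, $j\le2$, since these functions lie in $H^1(\mathbb R)$. As $1\le1/w\le\bar C_1$, condition (ii) holds for small $\eta,\varepsilon_0,h_0$.

For (iii), recall that $0,z_1,z_2\notin\overline D$. On $D$, the function $\lambda xq_h(x)$ tends to zero with all its derivatives as $h\to0$. The function $xb(x)$ and each of its derivatives are $O(\eta)$ on $D$, uniformly in $w\le1$. Finally, with $\tilde\omega(t)=t\omega(t)$,
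$$x\tau(x)=\varepsilon h^a\,(y\omega+h\tilde\omega)\Big(\frac{x-y}h\Big)\tag{4.12}$$
has $a$-Hölder norm $O(\varepsilon)$. This proves (iii). From now on $\eta$ is fixed.

*Step 3: Separation.* We have $\theta(\mu_1)-\theta(\mu_0)=\langle f,x\tau\rangle$. Since $\tilde\omega\in\mathcal W$, (4.4) gives $|\langle f,\tilde\omega((\cdot-y)/h)\rangle|\lesssim h^s$. By (4.12), (F2) and $y\ne0$, for small $h_0$,
$$|\theta(\mu_1)-\theta(\mu_0)|\gtrsim\varepsilon h^{a+s}.\tag{4.13}$$

*Step 4: Reduction of the $\chi^2$-distance.* Let $P_0$ and $P_1$ be the laws of one increment. Write $P_0=P^{\rm sm}*P^{\rm big}$, where the factors are compound Poisson with Lévy densities $\Delta\lambda q_h$ and $\Delta b$. Put
$$G=\sum_{j\ge1}\frac{\Delta^j}{j!}\tau^{*j},\qquad\text{so that}\quad\mathcal FG=e^{\Delta\mathcal F\tau}-1 .$$
Wherever $\mathcal FG(u)\neq0$ we have $\mathcal Fq(hu)=0$, and therefore $\mathcal FP^{\rm sm}(u)=e^{-\Delta\lambda}$. This gives the exact formula
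$$P_1-P_0=e^{-\Delta\lambda}\,P^{\rm big}*G .$$

Write $P^{\rm big}=\sum_{j\ge0}\pi_j\bar b^{*j}$, where $\bar b=b/(3\eta)$ and the $\pi_j$ are Poisson weights with mean $3\eta\Delta$. Let
$$c_j=2(j+1)(j+2),\qquad\Pi=P^{\rm sm}*(\Delta b+\Delta^2b*b).$$
From $2P^{\rm big}\ge\sum_j(\pi_{j+1}\bar b^{*(j+1)}+\pi_{j+2}\bar b^{*(j+2)})$, we see that the absolutely continuous part of $P_0$ has density at least $\sum_jc_j^{-1}\pi_j\,\bar b^{*j}*\Pi>0$. By the Cauchy–Schwarz inequality,
$$(P^{\rm big}*G)^2\le\Big(\sum_j\frac{\pi_j}{c_j}\,\bar b^{*j}*\Pi\Big)\Big(\sum_jc_j\pi_j\,\bar b^{*j}*\frac{G^2}\Pi\Big).$$
Since $\sum_jc_j\pi_j\lesssim1$ and $e^{-\Delta\lambda}\lesssim h^{\Delta\beta}$, it follows that
$$\chi^2(P_1,P_0)\lesssim h^{2\Delta\beta}\int\frac{G^2}\Pi\,dx .\tag{4.14}$$

*Step 5: The masking peak.* The law $P^{\rm sm}$ is centred, with variance $\lesssim\Delta\lambda h^2\lesssim w^2$. So it gives mass at least $1/2$ to $[-Cw,Cw]$, for a constant $C$. Also $p(x-z)\gtrsim p(x)$ for $|z|\le C$. Hence $P^{\rm sm}*p\gtrsim p$ and $P^{\rm sm}*p_w\gtrsim p_w$, and in the same way $p_w*p_w\gtrsim p_w$. Because $z_1+z_2=y$,
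$$\Pi(x)\gtrsim\Delta p(x)+\Delta^2p_w(x-y)\gtrsim\Delta\big(1+\Delta\Gamma(h)\big)\Big(1+\frac{|x-y|}h\Big)^{-4},$$
where the last step uses $h\le w\le1$. For the first term of $G$ we obtain
$$\int\frac{(\Delta\tau)^2}\Pi\,dx\lesssim\frac{\varepsilon^2\Delta h^{2a+1}}{1+\Delta\Gamma(h)}.\tag{4.15}$$

The weight $(1+|x|)^2$ is submultiplicative, so Young's inequality gives
$$\|(1+|x|)^2\tau^{*j}\|_2\le C\varepsilon h^{a+1/2}(C\varepsilon h^{a+1})^{j-1}.$$
Using only $\Pi\gtrsim\Delta p$, we get $\int(G-\Delta\tau)^2/\Pi\lesssim\varepsilon^4\Delta^3h^{4a+3}$. As $1+\Delta\Gamma(h)\lesssim1/h$, this is dominated by the right-hand side of (4.15). With (4.14),
$$\chi^2(P_1,P_0)\lesssim\varepsilon^2\Delta h^{2a}/v(h).$$

*Step 6: Conclusion.* Take $\varepsilon^2=\varepsilon_0^2\big(1\wedge\frac{v(h)}{Th^{2a}}\big)$. Then $\chi^2(P_1,P_0)\lesssim1/n$, so the $\chi^2$-distance between the laws of the whole sample is at most a constant $c$. By [14, Theorem 2.2], every test between them has an error probability of at least $e^{-c}/4$ under one of the hypotheses. Every estimator therefore has maximal squared risk at least $e^{-c}|\theta(\mu_1)-\theta(\mu_0)|^2/16$. Now apply (4.13). ∎

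### 4.5 Rate results

*Proof of Theorem 2.6.* Put $\gamma=\Delta\beta>0$. The stated bandwidth satisfies
$$T^{-1}\asymp h^{2a+2\gamma+2}\sqrt{\log(1/h)} .$$
For $\bar C_1=\infty$ we have $v(h)\asymp h^{-2\gamma-2}/\sqrt{\log(1/h)}$. Theorem 3.1 thus gives $\mathcal R(\infty)\gtrsim h^{2a+2s}$. Applied with $h_0$ in place of $h$, it gives $\mathcal R(\infty)\gtrsim T^{-1}$.

For the upper bound we use Theorem 2.5. By (4.2) and (4.4), with $t_j$ as in Proposition 4.4,
$$\sigma_h\lesssim\sum_{2^j<2/h}2^{j(\gamma+1-s)}t_j,\qquad\rho_h\lesssim\int_0^{1/h}(1+u)^{2\gamma-s}du .$$

If $s<\gamma+1$, the bound $t_j\lesssim(1+j)^{-1/4}$ yields $\sigma_h^2\lesssim h^{2s-2\gamma-2}/\sqrt{\log(1/h)}$. So $T^{-1}\sigma_h^2\lesssim h^{2a+2s}$. Moreover
$$T^{-1}\rho_h\lesssim h^{2a+s+1}\sqrt{\log(1/h)}\lesssim h^{a+s},$$
and the risk is $\lesssim h^{2a+2s}$.

If $s\ge\gamma+1$, then $\sigma_h\lesssim\sum_jt_j\lesssim1$. Moreover $\rho_h^2\lesssim h^{-2\gamma}\lesssim T$ and $h^{2a+2s}\lesssim T^{-1}$. So the risk is $\lesssim T^{-1}$. ∎

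*Proof of Theorem 3.2.* We first show that
$$\mathbb E|\hat\theta_h-\theta|^2\lesssim h^{2a}+v(h)/T+(v(h)/T)^2\qquad\text{on }\mathcal M(\bar C_1).\tag{4.16}$$
In the notation of Section 4.2, $k(x)=\int B(u)e^{iu(x-y)}du$ with $B(u)=\mathcal FK(hu)/(2\pi\varphi(u))$. Integration by parts gives
$$k_1(x):=(x-y)k(x)=i\int B'(u)e^{iu(x-y)}du .$$
Both $B$ and $B'$ vanish outside $[-1/h,1/h]$, and
$$|B|\lesssim e^{\Lambda(1/h)},\qquad|B'|\lesssim(h+\Delta)e^{\Lambda(1/h)} .$$
By Lemma 4.1, (4.2) and the monotonicity of $e^{2x}(1+x)^{-1/2}$,
$$e^{2\Lambda(1/h)}Q(2/h)\lesssim h^{-2\Delta\beta}/\ell(h).$$
Writing $v_0=h^{-2\Delta\beta-1}$, we conclude from Plancherel's formula and (4.9) that
$$\|k\|_2^2\lesssim v_0,\qquad H(k)\lesssim v_0\Gamma(h),\qquad H(k_1)\lesssim(h+\Delta)^2v_0\Gamma(h).$$

Split the integral $A(k)$ according to whether $z\in D$. On $D$ the measure $z^2\nu(dz)$ has a bounded density, so this part is $\lesssim\|k\|_2^2$. For $z\notin D$,
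$$1\lesssim(z-y)^2\le2(Z+z-y)^2+2Z^2,$$
and hence
$$\mathbb E|k(Z+z)|^2\lesssim\mathbb E|k_1(Z+z)|^2+\mathbb E[Z^2|k(Z+z)|^2].$$
By (4.3), (4.6), (4.7) and the translation invariance of $H$, this part is $\lesssim H(k_1)+\Delta H(k)$. Since $h^2\Gamma(h)\le1$, we obtain $A(k)+\Delta H(k)\lesssim v(h)$. Also $\rho_h\lesssim v_0\le v(h)$. So (4.8) gives (4.16).

Next, write $v(h)/(Th^{2a})=F_1(h)+(F_2(h)\wedge F_3(h))$, where
$$F_1(h)=\frac{h^{-\alpha}}T,\qquad F_2(h)=\frac{\bar C_1h^{-\alpha}}n,\qquad F_3(h)=\frac{h^{-\alpha-1}}{n\ell(h)} .$$
If $\bar C_1=\infty$, omit $F_2$. Each $F_i$ is decreasing and satisfies $F_i(h_i)\asymp1$; for $i=3$ this uses $\log(1/h_3)\asymp\log n$. It follows that $v(h_*)/T\asymp h_*^{2a}$. Since $n\ge T/\Delta_0$, we have $h_*\le h_0$ for $T\ge T_0$. Now apply (4.16) and Theorem 3.1 with $h=h_*$. ∎

*Proof of Corollary 3.3.* The relation $h_1=O(T^{-1/(2a+1)})$ is equivalent to $\Delta\beta\log T=O(1)$. For fixed finite $\bar C_1$ we have $h_2=O(h_1)$, which proves (i).

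In (ii), each of the two conditions implies $\Delta\beta\log T=O(1)$, so we may assume this. Then $\Delta\beta\log n=O(1)$ as well, because $n=T/\Delta$. Hence $h_3$ is of order $(\Delta/T)^{1/(2a+2)}$, which is $O(T^{-1/(2a+1)})$ exactly when $\Delta=O(T^{-1/(2a+1)})$. ∎
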